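# Search for an Immobile Hider on a Tree with Unreliable Signals and Unrestricted Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hider picks a leaf of a rooted tree, and a Searcher tries to reach him in least expected time, helped by a noisy signal at each branch node. Alpern and Lidbetter solved this game when the tree is binary, every signal is correct with the same probability $p$, and the search is depth-first. We remove these three restrictions. Each signal is drawn once, with a law that depends only on the direction of the Hider, and the signals are independent given his location.

We define by recursion a concave function whose maximum $U$ satisfies $U\le V\le 3U$, where $V$ is the value when all routes are allowed. We solve the depth-first game exactly in the same generality, and give a sufficient condition for its solution to remain optimal among all routes. We then return to the binary model, with fixed $1/2<p<1$ and fair coin signals off the Hider's path. There the largest value among trees of length at most $\mu$ and depth at most $r\le\mu$ has order
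$$\frac{r\,(\mu/r)^{\theta}}{\sqrt{\ln(2\mu/r)}},\qquad \theta=\log_2\!\big(1+2\sqrt{p(1-p)}\big)<1 ,$$
whereas the depth-first value is always linear in the length.

## 1 Introduction

Gal (1979) showed that the value of the search game on a rooted tree is its total length $\mu$, and that a mixture of depth-first tours is optimal among all unit speed trajectories. Alpern and Lidbetter (2024) added signals. At each branch node of a binary tree, a signal names the branch containing the Hider with probability $p>1/2$, and the other branch with probability $q=1-p$. Their main theorem gives optimal strategies and the value
$$2q\mu+(p-q)D, \tag{1}$$
where $D$ is the mean depth of the optimal hiding distribution.

In their model, depth-first search is a rule of the game. A Searcher with signals has good reason to break this rule. Once she has inspected the promising part of a branch, what remains may be less promising than another branch. This paper treats the game in which she may leave a branch and come back, on a tree of any degree and with signals that may be asymmetric and vary from node to node.

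Our main result, Theorem 7, has three parts. The first determines the unrestricted value within a factor of 3, independently of the tree and the signals. The second solves the depth-first game exactly, with (1) as a special case. The third gives a local condition under which that solution also solves the unrestricted game. We do not obtain the exact unrestricted value for every tree.

Theorem 12 measures the cost of the depth-first rule in the binary model, when signals off the Hider's path are fair coins. Formula (1) is at least $2q\mu$, so for fixed $p<1$ signals save a depth-first Searcher only a constant factor. Without the rule, the value on every tree of depth $r$ is $O(r^{1-\theta}\mu^\theta)$, with $\theta<1$. We find the exact worst-case order, including its logarithmic factor.

## 2 Literature Review

The closest work is Alpern and Lidbetter (2024), and we know of no later solution of their game without its restrictions. Boczkowski, Feige, Korman and Rodeh (2021) study trees with unit arcs and a permanently noisy pointer at each node. They find noise thresholds for efficient search in terms of the maximum degree. Our factor 3 instead compares with the optimum on each given weighted tree, which the Searcher knows. Other models of unreliable information appear in Alpern (2023) and Angelopoulos, Lidbetter and Panagiotou (2024).

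Without signals, finding a best route against a known hiding distribution is the minimum latency problem. On trees it is NP-hard and has an approximation scheme (Sitters 2002, 2014). Alpern and Lidbetter (2020) study when a depth-first route solves it.

Several of our tools come from earlier work.

- Our lower bound uses the expanding searches of Alpern and Lidbetter (2013).
- Our index rule extends the scheduling rules of Smith (1956) and Horn (1972). The optimality of such rules belongs to the theory of branching bandits (Weiss 1988; Keller and Oldale 2003; see Choo et al. 2025 for computation). We prove the version we need by the prevailing charge argument of Weber (1992).
- Our upper bound uses a randomly shifted geometric grid, as in Goemans and Kleinberg (1998), and nested thresholds like those of Korf (1993).
- The exponent $\theta$ is the one given by Arikan's (1996) guessing inequality for independent biased bits.

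Index rules move between branches at no cost, while our Searcher must walk. The main new step is a quadratic potential that bounds the cost of this walking.

## 3 Illustration of Main Results

Leaving a branch unfinished already helps on the tree that Alpern and Lidbetter use as their illustration.

**Example 1.** The arcs $OA$, $AL_1$, $AL_2$ and $OR$ have lengths $1,2,3$ and $4$. The root is $O$ and $p=2/3$. If the Hider is at $R$, the signal at $A$ is a fair coin. The depth-first value is $223/28\approx7.964$. We show that the unrestricted value is $175/22\approx 7.955$.

The following table gives 18 times the probability of each pair of signals.

| Signals at $O$ and $A$ | Hider at $L_1$ | at $L_2$ | at $R$ |
|---|---|---|---|
| $(A,L_1)$ | 8 | 4 | 3 |
| $(A,L_2)$ | 4 | 8 | 3 |
| $(R,L_1)$ | 4 | 2 | 6 |
| $(R,L_2)$ | 2 | 4 | 6 |

Let the Searcher follow the signals depth-first, with two exceptions. After $(A,L_1)$ she uses the order $L_2,L_1,R$ with probability $9/176$. After $(A,L_2)$ she uses the order $L_2,R,L_1$, which is not depth-first, with probability $3/44$. Her expected times to $(L_1,L_2,R)$ are
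$$\tfrac1{18}\Big[(138,144,144)+\tfrac9{176}(48,-16,0)+\tfrac3{44}(40,0,-12)\Big]=\tfrac{175}{22}(1,1,1).$$

Conversely, let the Hider use $(3,9,10)/22$, and reveal both signals in advance. Comparing the six orders of the leaves, the least contributions of the four rows are $840$, $876$, $660$ and $774$, each divided by $18\cdot22$. These sum to $175/22$.

On large trees the saving is much greater. Consider the perfect binary tree $B_k$ with $2^k$ leaves, equal arcs and total length 1. Its depth-first value tends to $2q$. With fair coins off the Hider's path, its unrestricted value is $(1/2+\sqrt{pq})^{k+o(k)}$, which tends to zero (Corollary 13).

## 4 Formal Description of the Model

Let $Q$ be a finite tree with root $O$. Arcs are directed away from $O$ and have lengths $\ell_e>0$. The *branch* $Q_e$ consists of $e$ and everything beyond it, and has length $\mu_e$. The arcs leaving a node $j$ form the set $\mathcal C(j)$ and are called *siblings*. Sums over $\{e,f\}$ run over unordered pairs of distinct siblings.

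The Hider chooses a leaf. Each non-leaf node $j$ then receives a signal $s_j$ from a finite set, independently of the other nodes. Its law is $P_e$ if the Hider is in $Q_e$ for some $e\in\mathcal C(j)$, and $\pi_j$ otherwise. These laws are arbitrary, except that we take all their probabilities to be positive.

The Searcher knows the tree and the laws. She moves from $O$ at unit speed, and learns $s_j$ on reaching $j$. The payoff is the time $T_v$ at which she reaches the Hider's leaf $v$. She may as well take shortest paths between first visits to nodes, so the game is finite. We denote its value by $V$. The value is $V^{\rm DF}$ when she must search depth-first, completing each branch before leaving it.

In the *standard model*, each node has at most two outgoing arcs, and only nodes with two carry a signal. The signal is correct with probability $p\in(1/2,1)$, and $\pi_j$ is uniform. Alpern and Lidbetter leave $\pi_j$ unspecified, since it does not affect $V^{\rm DF}$.

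Throughout, $E$ denotes expectation when every $s_j$ is drawn independently from $\pi_j$. For $e\in\mathcal C(j)$ put
$$L_e=P_e(s_j)/\pi_j(s_j),$$
so that $EL_e=1$. Let $Z_e$ be the product of these ratios along the path from $O$ up to and including $e$. In subscripts we identify a leaf with the arc that ends there.

Given a hiding distribution $\lambda$, call $w_v=\lambda_vZ_v$ the *weight* of $v$. We regard a search as continuing until all leaves are visited, so that it is a function of the signals. As $Z_v$ is the likelihood ratio for a Hider at $v$, the expected payoff is $E\sum_v w_vT_v$. We write
$$\lambda_e=\lambda(Q_e),\qquad D(\lambda)=\sum_v\lambda_v\,d(O,v)=\sum_e\ell_e\lambda_e .$$

An *expanding search* opens the arcs one at a time, each after its parent. It knows the signal at $O$, and learns the signal at the head of each arc it opens. We give it the payoff
$$\widehat T_v=d(O,v)+2\,(\text{length of the arcs off the path }[O,v]\text{ opened before }v).$$
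Every route induces an expanding search, by listing the arcs in order of first traversal.

**Lemma 2.** Every route satisfies $T_v\ge\widehat T_v$, with equality for depth-first routes.

*Proof.* By time $T_v$, each arc of $[O,v]$ has been traversed at least once and every other opened arc at least twice. For a depth-first route these counts are exact. ∎

## 5 Solution of the Game

Fix a hiding distribution $\lambda$. For a measure $\nu$ on $[0,\infty)$, let $c\circ\nu$ be its image under $y\mapsto cy$.

**Definition 3.** The *index* $\gamma_e$ and the *profile* $\nu_e$ are defined from the leaves towards the root. If $e$ ends at a leaf, then $\gamma_e=\lambda_e/\ell_e$ and $\nu_e=\ell_e\delta_{\gamma_e}$. For a node $j$ put
$$\nu_j=\sum_{f\in\mathcal C(j)}E[L_f\circ\nu_f],$$
which is zero at a leaf. If $e$ ends at a non-leaf node $j$, then $\gamma_e\geq 0$ is the unique solution of
$$\int(y-\gamma_e)^+\,\nu_j(dy)=\ell_e\gamma_e. \tag{2}$$
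To obtain $\nu_e$, move all the mass of $\nu_j$ above $\gamma_e$ to $\gamma_e$, and add a further mass $\ell_e$ there.

By induction, $\nu_e$ has finite support, total mass $\mu_e$ and first moment $\lambda_e$.

**Definition 4.** For a symmetric function $K$ that is homogeneous of degree one, let
$$I[K]=\sum_{\{e,f\}}E\iint K(L_ey,L_fz)\,\nu_e(dy)\,\nu_f(dz).$$
Put $F(\lambda)=D(\lambda)+2I[\min]$ and $U=\sup_\lambda F(\lambda)$.

**Definition 5.** Put $W_j=0$ at a leaf node $j$, and $W_e=\ell_e+W_j$ for an arc $e$ with head $j$. At a non-leaf node, put
$$W_j=\max_x\Big\{\sum_{e\in\mathcal C(j)}x_eW_e+2\sum_{\{e,f\}\subseteq\mathcal C(j)}\sum_s\min\big(\mu_fx_eP_e(s),\ \mu_ex_fP_f(s)\big)\Big\}, \tag{3}$$
where $x$ ranges over probability vectors on $\mathcal C(j)$. This is a linear program. Let $\bar\lambda$ be a hiding distribution obtained by descending from $O$ according to a maximizer at each node.

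We need one property of the indices before stating the theorem. The *priority* of an arc $a$ is $g_a=Z_a\gamma_a$. The Searcher knows it on reaching the tail of $a$. For $a\in Q_e$, let $h_{ea}$ be the least priority on the path from $e$ to $a$, both included.

Let $\mathcal F_e$ be generated by all the signals except those at the head of $e$ and beyond, and write $E_e=E[\,\cdot\mid\mathcal F_e]$. A *partial search* of $Q_e$ is a random set $X$ of its arcs that contains the parent of each member other than $e$, and satisfies $\{a\in X\}\in\mathcal F_a$ for all $a$. An example is
$$X_e(z)=\{a\in Q_e:h_{ea}\ge z\}.$$
We write $\ell(X)$ for the length of a set of arcs, and $w(X)$ for the total weight of the leaves of $Q$ that it contains.

**Proposition 6.** Let the function $H$ and the number $z$ be determined by $\mathcal F_e$.

(a) $E_e\sum_{a\in Q_e}\ell_aH(h_{ea})=\int H(Z_ey)\,\nu_e(dy)$.

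(b) Every partial search $X$ of $Q_e$ satisfies $E_e\,w(X)\le E_e\sum_{a\in X}\ell_ah_{ea}$. Equality holds for $X=X_e(z)$.

(c) $E_e\sum_{v\in Q_e}w_vH(h_{ev})=E_e\sum_{a\in Q_e}\ell_ah_{ea}H(h_{ea})$, where $v$ runs over leaves.

*Proof.* Parts (a) and (b) are immediate for a leaf arc. Let $e$ have head $j$, and assume them for each $f\in\mathcal C(j)$. Then
$$E_e\sum_{f\in\mathcal C(j)}\sum_{a\in Q_f}\ell_aH(h_{fa})=\int H(Z_ey)\,\nu_j(dy). \tag{4}$$
Since $h_{ee}=g_e$ and $h_{ea}=\min(g_e,h_{fa})$ for $a\in Q_f$, this gives (a).

For (b), work on the event $\{e\in X\}\in\mathcal F_e$, as $X$ is otherwise empty. Each $X\cap Q_f$ is a partial search, so
$$E_e\,w(X)\le E_e\sum_f\sum_{a\in X\cap Q_f}\ell_a\big[h_{ea}+(h_{fa}-g_e)^+\big].$$
By (4) and (2), the positive parts contribute at most $\ell_eg_e$. This proves the inequality. If $X=X_e(z)$ with $z\le g_e$, then $X\cap Q_f=X_f(z)$, and this set contains every $a$ with $h_{fa}>g_e$. Both steps are then equalities.

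The equality in (b) is (c) for $H=\mathbf 1_{[z,\infty)}$. Priorities take finitely many values, so (c) follows by linearity. ∎

Applying (a) to each of two sibling branches gives
$$I[K]=\sum_{\{e,f\}}E\sum_{a\in Q_e,\,b\in Q_f}\ell_a\ell_b\,K(h_{ea},h_{fb}). \tag{5}$$
Here the common factor $Z_e/L_e=Z_f/L_f$ drops out, because it has mean one and is independent of $(L_e,L_f)$.

**Theorem 7.** Consider any tree and signals as in Section 4.

(i) The function $F$ is concave and piecewise linear, and
$$U\le V\le 3U .$$
Each distribution $\lambda$ guarantees the Hider $F(\lambda)$ against all routes. If $\lambda$ has full support, the sweep search of Section 5.2 finds him in expected time at most $3F(\lambda)$.

(ii) The depth-first game has value $V^{\rm DF}=W_O$, and $\bar\lambda$ is optimal in it. An optimal Searcher orders the branches at each node $j$ by a lottery that depends only on $s_j$, obtained from the program (11) below.

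(iii) Suppose that for every arc $e$ with head $j$, every $f\in\mathcal C(j)$ and every signal $s$,
$$\frac{P_f(s)}{\pi_j(s)}\cdot\frac{\bar\lambda_f}{\mu_f}\ \ge\ \frac{\bar\lambda_e}{\mu_e}. \tag{6}$$
Then $U=V=W_O$, and the strategies in (ii) are optimal in the unrestricted game.

### 5.1 The Hider's guarantee

We show that $F(\lambda)$ is the least expected payoff of an expanding search against $\lambda$. For siblings $e,f$, let
$$\Delta_{ef}=\sum_{a\in Q_e}\ell_a\,w\big(\{b\in Q_f: b\text{ is opened after }a\}\big).$$
A leaf and an arc off its path lie in a unique pair of sibling branches. Hence
$$E\sum_vw_v\widehat T_v=D(\lambda)+2\sum_{\{e,f\}}E[\Delta_{ef}+\Delta_{fe}]. \tag{7}$$

Fix a pure expanding search and an arc $a\in Q_e$. The arcs of $Q_f$ opened before $a$ form a partial search, since whether $b$ precedes $a$ is settled before any signal beyond $b$ is read. Subtract the inequality of Proposition 6(b) for this set from the equality for $Q_f=X_f(0)$. Summing over $a$ gives
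$$E\Delta_{ef}\ge E\sum_{a\in Q_e,\,b\in Q_f}\ell_a\ell_b\,h_{fb}\,\mathbf 1\{a\text{ precedes }b\}.$$
Add the same inequality with $e$ and $f$ exchanged. Each pair $a,b$ contributes at least $\ell_a\ell_b\min(h_{ea},h_{fb})$. By (5), the payoff (7) is at least $F(\lambda)$.

Now consider the *index rule*. It opens an available arc of greatest priority, and breaks ties by a fixed depth-first numbering of the arcs. Let $e$ be numbered before its sibling $f$, and take $a\in Q_e$ and $b\in Q_f$.

From the time $e$ and $f$ become available until $a$ or $b$ is opened, the paths to $a$ and to $b$ each contain an available arc. If $h_{ea}\ge h_{fb}$, the arc of least priority on the path from $f$ to $b$ loses to every arc on the path from $e$ to $a$. Thus $a$ precedes $b$. If $h_{ea}<h_{fb}$, then similarly $b$ precedes $a$.

All the partial searches above are therefore threshold sets, to which the equality in Proposition 6(b) applies. Each pair contributes exactly its minimum, so the index rule has payoff $F(\lambda)$.

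It follows that $F$ is the minimum of finitely many linear functions. By Lemma 2, $\lambda$ guarantees $F(\lambda)$ against all routes, and $V\ge U$.

### 5.2 The sweep search

Let $\lambda$ have full support, so that all priorities are positive. Put $\rho=\exp(3)$. Before starting, the Searcher draws $\xi$ uniformly from $[0,1)$ and calls the numbers $\rho^{k+\xi}$, $k\in\mathbb Z$, *levels*. She also draws an independent uniform ordering of each set $\mathcal C(j)$.

A *sweep of $Q_e$ at level $x$* is the following recursive procedure.

1. Walk along $e$ to its head $j$.
2. Consider the pairs $(f,x')$ with $f\in\mathcal C(j)$ and $x'$ a level in $[x,g_f]$. Sweep $Q_f$ at level $x'$ for each such pair not already done. Take the pairs in decreasing order of $x'$, breaking ties by the ordering of $\mathcal C(j)$.
3. Walk back along $e$.

The *sweep search* performs step 2 at $O$ with no lower limit on the level, and stops when all leaves have been visited.

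Each branch $Q_e$ is thus swept at consecutive decreasing levels, starting with the greatest level not exceeding $g_e$. Induction along the path from $e$ to an arc $a\in Q_e$ shows the following.

> $(*)$ When the sweep of $Q_e$ at level $x$ ends, $Q_a$ has not been entered if $h_{ea}<x$. Otherwise it has been swept exactly once at each level in $[x,g_a]$, and at no other level.

Let $\tau_e(x)$ be the total duration of the sweeps of $Q_e$ at levels at least $x$. Define
$$\sigma(u)=\mathbf 1\{u\ge0\}\sum_{n\ge0}\min\big(1,\exp(u-3n)\big).$$

**Lemma 8.** For fixed $\xi$ and any level $x$,
$$E_e\,\tau_e(x)\le2E_e\sum_{a\in Q_e}\ell_a\,\sigma\big(\ln(h_{ea}/x)\big).$$

*Proof.* By $(*)$,
$$\tau_e(x)=2\sum_{n\ge0}\ell\big(\{a\in X_e(x):g_a\ge x\rho^n\}\big).$$
It therefore suffices to prove, for $x'\ge x$, that
$$E_e\,\ell\big(\{a\in X_e(x):g_a\ge x'\}\big)\le E_e\sum_{a\in X_e(x)}\ell_a\min(1,h_{ea}/x').$$
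The arcs of $X_e(x')$ contribute equally to the two sides. The other arcs counted on the left form the set
$$Y=\{a\in Q_e:x\le h_{ea}<x'\le g_a\}.$$

Call $b\in Y$ *initial* if its parent is not in $Y$. This event belongs to $\mathcal F_b$. The set $Y$ is the disjoint union of the sets $X_b(x')$ over initial arcs $b$. By Proposition 6(b), $x'E_b\,\ell(X_b(x'))\le E_b\,w(X_b(x'))$. Hence
$$x'E_e\,\ell(Y)\le E_e\,w(Y)\le E_e\,w\big(X_e(x)\setminus X_e(x')\big)=E_e\sum_{a:\,x\le h_{ea}<x'}\ell_ah_{ea},$$
as required. ∎

To express the cost of the sweep search, put
$$R_e=\ell_e\int y\ln(\gamma_e/y)\,\nu_e(dy),\qquad R=\sum_eR_e,\qquad \Gamma(y,z)=\min(y,z)\big(2-|\ln(y/z)|\big).$$

**Lemma 9.** The expected time of the sweep search against $\lambda$ is at most
$$D(\lambda)+6I[\min]+\tfrac23\big(R-I[\Gamma]\big).$$

*Proof.* We first count time spent on the path to the Hider's leaf $v$. Let $e$ lie on this path. By $(*)$, $v$ is reached during the sweep of $Q_e$ at the greatest level not exceeding $h_{ev}$. So $e$ is traversed once, and twice more for each level in $(h_{ev},g_e]$. Averaged over $\xi$, the number of such levels is $\frac13\ln(g_e/h_{ev})$. By Proposition 6(c) and (a), these traversals contribute $D(\lambda)+\frac23R$ in total.

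Next let $v\in Q_f$, and let $e$ be a sibling of $f$. The time spent in $Q_e$ before reaching $v$ is $\tau_e(x)$. Here $x$ is the greatest level not exceeding $h_{fv}$ if $e$ is ordered before $f$, and is the next higher level otherwise. Both $x$ and $w_v$ are determined by $\mathcal F_e$ and the Searcher's lotteries, so Lemma 8 applies.

Over these lotteries, $\ln(x/h_{fv})$ is uniform on $(-3,3]$. The contribution of $v$ and $Q_e$ is therefore at most
$$E\Big[w_v\sum_{a\in Q_e}\ell_a\,\kappa\big(\ln(h_{ea}/h_{fv})\big)\Big],\qquad \kappa(t)=\frac13\int_{t-3}^{t+3}\sigma(u)\,du .$$
Sum over $v\in Q_f$ using Proposition 6(c), and then over ordered pairs of siblings. By (5), the total is $I[K]$, where
$$K(y,z)=z\,\kappa(\ln(y/z))+y\,\kappa(\ln(z/y)).$$

For an integer $k\ge0$ and $0\le s<3$, we have $\sigma(3k+s)=k+1+\exp(s)/(\rho-1)$. Consequently
$$\int_t^{t+3}\sigma=t+4\quad(t\ge0),\qquad \int_0^t\sigma=t+\frac{\exp(t)-1}{\rho-1}\quad(0\le t\le3).$$
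With $t=|\ln(y/z)|$, these formulas give
$$\frac{K(y,z)}{\min(y,z)}=\kappa(t)+\exp(t)\kappa(-t)=\frac{5+2t+(3-t)^+\exp(t)}3\le\frac{14+2t}3,$$
because $(3-t)\exp(t)\le\exp(2)<9$. Thus $K\le6\min-\frac23\Gamma$, and the lemma follows. ∎

The terms $R_e$ cannot be bounded one at a time by a constant multiple of $\ell_e\lambda_e$, and $\Gamma$ takes negative values. However, $\Gamma$ is a positive semidefinite kernel, and this controls the sum over the whole tree.

**Lemma 10.** $R-I[\Gamma]\le3D(\lambda)$.

*Proof.* Direct integration gives
$$\Gamma(y,z)=\int_0^{\min(y,z)}\big(2-\ln(y/x)\big)\big(2-\ln(z/x)\big)\,dx .$$
So $\Phi(\nu)=\iint\Gamma\,d\nu\,d\nu$ is the squared $L^2$ norm of a linear function of $\nu$. In particular, it is nonnegative and convex. Also $\Phi(c\circ\nu)=c\,\Phi(\nu)$. Jensen's inequality and $EL_e=1$ give, at every node $j$,
$$\Phi(\nu_j)\le\sum_{e\in\mathcal C(j)}\Phi(\nu_e)+2\sum_{\{e,f\}\subseteq\mathcal C(j)}E\iint\Gamma(L_ey,L_fz)\,\nu_e(dy)\,\nu_f(dz). \tag{8}$$

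We claim that each arc $e$ with head $j$ satisfies
$$\Phi(\nu_e)-\Phi(\nu_j)\le6\ell_e\lambda_e-2R_e. \tag{9}$$
For a leaf arc, the left side is $2\ell_e\lambda_e$ and $R_e=0$.

Otherwise write $\ell=\ell_e$ and $\gamma=\gamma_e$. Split $\nu_j$ into its restrictions $\nu^-$ to $(0,\gamma)$ and $\nu^+$ to $[\gamma,\infty)$, and let $M$ be the mass of $\nu^+$. Then
$$\nu_e=\nu^-+(M+\ell)\delta_\gamma,\qquad \int(y-\gamma)\,\nu^+(dy)=\gamma\ell .$$
For $z<\gamma$, the inequality $\ln(y/\gamma)\le(y-\gamma)/\gamma$ yields
$$\begin{aligned}(M+\ell)\Gamma(\gamma,z)-\int\Gamma(y,z)\,\nu^+(dy)&=z\Big[\ell\big(2-\ln(\gamma/z)\big)+\int\ln(y/\gamma)\,\nu^+(dy)\Big]\\&\le\ell z\big(3-\ln(\gamma/z)\big).\end{aligned}$$
For $y,z\ge\gamma$, we have
$$\Gamma(y,z)\ge2\gamma-|y-z|\ge2\gamma-(y-\gamma)-(z-\gamma).$$
Hence $\Phi(\nu^+)\ge2\gamma M^2-2\gamma\ell M$, and
$$\Phi\big((M+\ell)\delta_\gamma\big)-\Phi(\nu^+)\le6\ell\gamma(M+\ell).$$
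Expand $\Phi(\nu_e)-\Phi(\nu_j)$. The terms $\Phi(\nu^-)$ cancel, and the two estimates bound what remains by
$$2\ell\int z\big(3-\ln(\gamma/z)\big)\,\nu_e(dz)=6\ell\lambda_e-2R_e.$$
This proves (9).

Add (8) over all nodes and (9) over all arcs. Every value of $\Phi$ cancels except the one at the root, leaving
$$0\le\Phi(\nu_O)\le2I[\Gamma]+6D(\lambda)-2R. \qquad ∎$$

By Lemmas 9 and 10, the sweep search takes expected time at most $3D(\lambda)+6I[\min]=3F(\lambda)$. The payoff of a best response is continuous in $\lambda$, so it is at most $3U$ for every $\lambda$, with or without full support. The minimax theorem gives $V\le3U$, which completes the proof of part (i).

### 5.3 The depth-first game

We now prove part (ii). In a depth-first search, the order of two siblings $e,f$ is settled before either is entered, so it is determined by $\mathcal F_e\cap\mathcal F_f$. Thus
$$E\Delta_{ef}=E\big[\mu_e\lambda_fZ_f\,\mathbf 1\{e\text{ precedes }f\}\big].$$
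By (7) and Lemma 2, the payoff against $\lambda$ is at least
$$D(\lambda)+2\sum_{\{e,f\}}\sum_s\min\big(\mu_f\lambda_eP_e(s),\ \mu_e\lambda_fP_f(s)\big). \tag{10}$$
Each term is homogeneous of degree one in $\lambda$. Induction using (3) therefore shows that (10) equals $W_O$ at $\bar\lambda$.

For the Searcher, fix a node $j$. Consider numbers $t_{ef}(s)\ge0$ with $t_{ef}(s)+t_{fe}(s)=1$ for distinct $e,f\in\mathcal C(j)$. Each minimum in (3) is the least convex combination of its two arguments. The minimax theorem gives
$$W_j=\min_t\ \max_{f\in\mathcal C(j)}\Big\{W_f+2\sum_sP_f(s)\sum_{e\ne f}\mu_et_{ef}(s)\Big\}. \tag{11}$$

Take a minimizer and fix $s$. We claim that some lottery over orderings of $\mathcal C(j)$ makes the expected length of the branches preceding $f$ equal to $\sum_{e\ne f}\mu_et_{ef}(s)$, for all $f$ at once. Indeed, for any real numbers $c_f$, the function $\sum_fc_f\sum_{e\ne f}\mu_et_{ef}$ is minimized over all feasible $t$ by an ordering, namely that of decreasing $c_f/\mu_f$. No hyperplane can therefore separate the required vector from the convex hull of those given by orderings. This proves the claim.

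Let the Searcher use these lotteries at every node. By (11) and induction, her expected time from first reaching $j$ to finding a Hider beyond $j$ is at most $W_j$. This proves (ii).

For (iii), take $\lambda=\bar\lambda$. We show by induction that $\nu_e=\mu_e\delta_{\lambda_e/\mu_e}$. This holds for leaf arcs. If it holds for the arcs leaving the head $j$ of $e$, then (6) says that $\nu_j$ is supported on $[\lambda_e/\mu_e,\infty)$. Since $\nu_j$ has mass $\mu_e-\ell_e$ and first moment $\lambda_e$, equation (2) gives $\gamma_e=\lambda_e/\mu_e$, as required.

With these profiles, $F(\bar\lambda)$ equals (10). Hence $W_O\le U\le V\le V^{\rm DF}=W_O$, and the proof of Theorem 7 is complete. ∎

## 6 Application of the Recursions

We first apply Definition 3 to Example 1, with $\lambda=(3,9,8)/20$. Measure probabilities and indices in units of $1/20$. The leaf arcs have profiles $2\delta_{3/2}$, $3\delta_3$ and $4\delta_2$. Then
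$$\nu_A=\delta_1+\tfrac52\delta_2+\tfrac32\delta_4,\qquad \gamma_{OA}=\tfrac{12}5,\qquad \nu_{OA}=\delta_1+\tfrac52\delta_2+\tfrac52\delta_{12/5}.$$
The mean depth is $77$ units, and the nodes $A$ and $O$ contribute $9$ and $32$ units to $I[\min]$. So $F(\lambda)=159/20=7.95$, which is within $0.1\%$ of $V$.

We next recover (1) and say when it holds without the depth-first rule. As in Alpern and Lidbetter (2024), the *favored* branch at a node is one of greater mean depth under its own optimal distribution.

**Corollary 11.** In the standard model, the following hold.

(a) The depth-first value is given by (1). It is also the unrestricted value if
$$2q^2\mu_e\ge p\mu_1+q\mu_2 \tag{12}$$
for every arc $e$ ending at a branch node, where $\mu_1$ and $\mu_2$ are the lengths of the favored and the other branch there. For any fixed tree, (12) holds whenever $p$ is close enough to $1/2$.

(b) For rational data, $U$ and a maximizer of $F$ can be computed in polynomial time.

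*Proof.* (a) Formula (1) holds for a leaf arc, and adding an arc of length $\ell$ above the root increases both it and $W$ by $\ell$. Suppose it holds for two sibling branches with mean depths $D_1\ge D_2$.

As a function of $x=x_1$, the objective in (3) has breakpoints $q\mu_1/(q\mu_1+p\mu_2)$ and $x^*=p\mu_1/(p\mu_1+q\mu_2)$. Since $W_i\le\mu_i$, its successive slopes satisfy
$$W_1-W_2+2\mu_2>0,\qquad (p-q)(D_1-D_2)\ge0,\qquad W_1-W_2-2\mu_1<0.$$
So $x^*$ is a maximizer. The maximum is $x^*(W_1+2q\mu_2)+(1-x^*)(W_2+2q\mu_1)$, which equals (1).

The least value of the left side of (6) is now $2q^2\bar\lambda_e/(p\mu_1+q\mu_2)$, so (6) becomes (12). At a node with one outgoing arc, (6) is automatic. At $p=1/2$, inequality (12) is strict, which gives the last assertion.

(b) Let the tree have $m$ arcs, and let $\lambda$ be rational. Each ratio $Z_a/Z_e$ with $a\in Q_e$ takes at most $m$ values. By Proposition 6(a), each profile has at most $m^2$ atoms. Their masses are sums of arc lengths multiplied by probabilities with denominator $2^m$.

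Proposition 6(b) gives $\gamma_e=E_e\,w(X)/(Z_eE_e\,\ell(X))$ for $X=X_e(g_e)$, so the indices also have polynomial encoding length. Definition 3 can therefore be carried out in polynomial time.

By Section 5.1, the payoff of the index rule against a leaf $v$ is determined by the probabilities of the comparisons between $h_{ea}$ and $h_{fv}$, for siblings $e,f$. Given the Hider's leaf and the signal at their common tail, $h_{ea}/Z_e$ and $h_{fv}/Z_f$ are independent. Their laws can be computed along the two paths by recording the current product and the running minimum, which have polynomially many states.

We can thus find a most violated constraint of the linear program that maximizes $u$ over $(u,\lambda)$, subject to every pure expanding search having payoff at least $u$ against $\lambda$. Each constraint has polynomial encoding length. For such programs, polynomial time separation implies polynomial time optimization (Grötschel, Lovász and Schrijver 1988). ∎

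## 7 Trees of Given Length and Depth

In this section we use the standard model with $p$ fixed. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$. Let $L$ equal $2p$ or $2q$ with equal probability, and put
$$\eta=E\sqrt L,\qquad 2^\theta=2\eta^2=1+2\sqrt{pq}.$$
Then $\eta<1$ and $0<\theta<1$.

**Theorem 12.** Let $\mu\ge r>0$ and $n=\mu/r$. In the standard model, over trees of total length at most $\mu$ and depth at most $r$,
$$\sup_Q V\ \asymp\ \frac{r\,n^\theta}{\sqrt{\ln 2n}} .$$

*Proof.* By Theorem 7, the upper bound follows if we prove it for every $F(\lambda)$. We do this in Steps 1 to 4.

*Step 1: grouping short branches.* Put $n_e=\mu_e/r$, and call $e$ *large* if $n_e>1$. Call $e$ *terminal* if it is not large and either leaves $O$ or has a large parent. Let $\mathcal A$ be the set of large and terminal arcs. The terminal branches are disjoint and contain all the leaves.

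Define
$$(\nu_a^*,\ x_a^2,\ u_a)=\begin{cases}(\ell_a\delta_{\gamma_a},\ \ell_a\lambda_a,\ \ell_a\lambda_a)&\text{if $a$ is large},\\ (\nu_a,\ \mu_a\lambda_a,\ r\lambda_a)&\text{if $a$ is terminal},\end{cases}$$
with $x_a\ge0$. By the Cauchy–Schwarz inequality, $\int\sqrt y\,\nu^*_a(dy)\le x_a$. Also $x_a^2\le u_a$ and $\sum_au_a\le D(\lambda)+r\le2r$.

A sibling pair $\{e,f\}$ contributes at most $\mu_e\lambda_f+\mu_f\lambda_e$ to $2I[\min]$. So the pairs inside a terminal branch $Q_a$ contribute at most $\mu_a\lambda_a\le r\lambda_a$ together.

For the other pairs we use (5), and note that shortening a path can only increase its least priority. This gives
$$F(\lambda)\le2r+2\sum_{a\perp b}E\iint\min(Z_ay,Z_bz)\,\nu^*_a(dy)\,\nu^*_b(dz).$$
The sum is over unordered pairs in $\mathcal A$ in which neither arc lies beyond the other. Nodes other than $O$ with one outgoing arc carry no signal, and we may assume that they have been suppressed.

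*Step 2: a single pair.* Let $a$ and $b$ lie $i$ and $k$ generations below the sibling arcs at which their paths separate, and put $d(a,b)=d=i+k$. The ratios on the two sibling arcs are at most 2. Hence
$$E\min(Z_ay,Z_bz)\le2E\min(\Pi y,\Pi'z),$$
where $\Pi$ and $\Pi'$ are independent products of $i$ and $k$ independent copies of $L$.

Let $\widetilde E$ be expectation under the law with density $\sqrt{\Pi\Pi'}/\eta^d$. Then
$$E\min(\Pi y,\Pi'z)=\sqrt{yz}\ \eta^d\ \widetilde E\exp\Big(-\frac12\Big|\ln\frac{\Pi y}{\Pi'z}\Big|\Big). \tag{13}$$
Under this law, the factors are still independent, identically distributed and nondegenerate. Condition on the shorter product. The logarithm of the longer one is a binomial variable with at least $d/2$ trials, placed on a lattice of spacing $\ln(p/q)$. Each of its values has probability $\lesssim(d+1)^{-1/2}$. Summing the exponential over the lattice gives the same bound for the last expectation in (13). Therefore
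$$F(\lambda)\lesssim r+\sum_{a\perp b}\frac{\eta^{d(a,b)}}{\sqrt{d(a,b)+1}}\,x_ax_b. \tag{14}$$

*Step 3: the power of $n$.* We prove that
$$\sum_{a\perp b}\eta^{d(a,b)}x_ax_b\lesssim rn^\theta. \tag{15}$$
Put $S_e=x_e$ for terminal $e$, and $S_e=x_e+\eta(S_f+S_{f'})$ for large $e$ with children $f,f'$. The left side of (15) is the sum of $S_eS_f$ over sibling pairs in $\mathcal A$, so it is at most $\sum_{e\in\mathcal A}S_e^2$.

Let $\omega(t)=(t+1)^\theta-1$ and $c=2^{\theta+1}-1-3^\theta$. Then $c>0$ by strict concavity, and $c\le2^\theta-1$. We claim that
$$S_e^2\le\frac{\omega(n_e)}c\sum_{a\in\mathcal A\cap Q_e}u_a. \tag{16}$$
For terminal $e$, this follows from $S_e^2=n_eu_e$ and $\omega(t)\ge(2^\theta-1)t$ on $[0,1]$. For large $e$, it follows from induction, the Cauchy–Schwarz inequality, and
$$c+\eta^2\big(\omega(n_f)+\omega(n_{f'})\big)\le c+(n_e+2)^\theta-2^\theta\le\omega(n_e).$$
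The first inequality uses concavity, $n_f+n_{f'}\le n_e$ and $2\eta^2=2^\theta$. The second uses $(t+2)^\theta-(t+1)^\theta\le3^\theta-2^\theta$ for $t\ge1$.

For an integer $k\ge0$, consider the class of arcs with $2^k<n_e\le2^{k+1}$. Each has at most one child in the class, so the class is a disjoint union of paths. Along one such path,
$$S_{e_i}=t_i+\eta S_{e_{i+1}},$$
with the last term absent at the end. Here $t_i$ is $x_{e_i}$ plus $\eta$ times the sum of $S_f$ over the children $f$ of $e_i$ outside the class. Young's convolution inequality gives $\sum_iS_{e_i}^2\le(1-\eta)^{-2}\sum_it_i^2$.

Over the whole class, these children $f$ have $n_f\le2^k$, while their parents have $n_e>2^k$. Their branches are therefore disjoint. By (16), the sum of $S_e^2$ over the class is $\lesssim2^{k\theta}r$. Sum over $2^k<n$, and add at most $r$ for the terminal arcs. This proves (15).

*Step 4: the logarithm.* Put $d_0=\lfloor\frac\theta2\log_2n\rfloor$. Each $a$ has at most $\sum_{i+k\le d_0}2^k\le2^{d_0+2}$ partners $b$ with $d(a,b)\le d_0$. Since $2x_ax_b\le x_a^2+x_b^2$, these pairs contribute $\lesssim rn^{\theta/2}$ to (14). By (15), the others contribute $\lesssim rn^\theta/\sqrt{d_0+1}$. Both quantities, and $r$ itself, are $\lesssim rn^\theta/\sqrt{\ln2n}$.

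*Step 5: the lower bound.* Take a perfect binary tree with $2^k$ leaf arcs of length $\ell$, where $k\ge1$, and let the Hider choose uniformly. Each leaf visited before his costs at least $\ell$. So every search has expected time at least
$$\ell\,2^{-k}\sum E\min(Z_u,Z_v),$$
where the sum is over unordered pairs of distinct leaves.

There are $4^{k-1}$ pairs whose paths separate at $O$. For these, $\min(Z_u,Z_v)\ge2q\min(\Pi,\Pi')$, where each product has $k-1$ factors. In (13) with $y=z=1$, keep only the event $\Pi=\Pi'$. This is the event that two independent, identically distributed binomial variables agree, and it has probability $\gtrsim k^{-1/2}$. Hence
$$V\gtrsim\ell\,2^k\eta^{2k}/\sqrt k=\ell\,2^{k\theta}/\sqrt k. \tag{17}$$

If $n\ge2$, take $k=\lfloor\log_2n\rfloor$ and $\ell=r/2$, and make the other arcs short enough to meet the bounds on length and depth. If $n<2$, take a single arc of length $r$. ∎

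**Corollary 13.** In the standard model, the perfect binary tree $B_k$ with equal arcs and total length 1 satisfies
$$k^{-1/2}\big(\tfrac12+\sqrt{pq}\big)^k\ \lesssim\ V\ \lesssim\ k\,\big(\tfrac12+\sqrt{pq}\big)^k .$$

*Proof.* The arcs have length between $2^{-k-1}$ and $2^{-k}$, and $2^{\theta-1}=\frac12+\sqrt{pq}$. The lower bound is (17). The upper bound follows from Theorem 12 with $\mu=1$ and $r=k2^{-k}$. ∎

## 8 Conclusion

For trees of any degree with independent directional signals, we have solved the depth-first game and determined the unrestricted value within a factor of 3. In the standard model, the two games have the same value on a fixed tree when the signals are weak enough. For fixed accuracy, however, the ratio of their values can grow as a power of the length divided by the depth.

We do not claim that the constant 3 is best possible. It remains open whether the unrestricted value in the standard model can be computed in polynomial time, either exactly or to arbitrary relative accuracy.
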